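\documentclass{amsproc}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb R}
\newcommand{\II}{\mathcal I}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Finite rank transformations of polynomial ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Haar restriction, Gaussian rank one modification and Gaussian extension of a Hermitian matrix are known to map polynomial ensembles to polynomial ensembles. We ask which other random operations on $n$ points do so, among those with an $L^1$-continuous transition density. If the number of points in each interval changes by at most $r$, and $n\ge 3r+2$, then outside a finite set the new weight functions are obtained from the old ones by solving a linear differential equation of order at most $r$ with polynomial coefficients. For $r=1$ and $n\ge5$ we give the complete list: up to M\"obius maps there are eight families, all of Dixon--Anderson type. For every $r\ge2$ we construct transformations that are not compositions of transformations with smaller $r$ acting on at least $3r-1$ points. One of them consists of bordering a matrix with two rows and columns of Gaussian entries.
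\end{abstract}

\maketitle

\section{Polynomial ensembles}

Let $I=(\alpha,\beta)$ be an open interval, bounded or not. Following \cite{KS}, we call a probability density on $I^n$ a polynomial ensemble if it can be written as
\begin{equation}\label{ensemble}
 \frac1{Z_n}\,\Delta_n(x)\det[f_k(x_j)]_{j,k=1}^n,
 \qquad \Delta_n(x)=\prod_{j<k}(x_k-x_j),
\end{equation}
with real measurable functions $f_k$. We call $V=\spn\{f_1,\dots,f_n\}$ its \emph{weight space}. This paper is about the random operations under which the form \eqref{ensemble} survives.

Functions that agree almost everywhere are identified. By a \emph{determinant} we mean a function $\det[f_1,\dots,f_n](x)=\det[f_k(x_j)]$. It is non-zero exactly when the $f_k$ are linearly independent. We write $\Pi_n$ for the real polynomials of degree less than $n$, and $F_n$ for the functions $f$ with $\int_I(1+|x|)^{n-1}|f(x)|\,dx<\infty$. The integral of $\phi$ against a function or measure $f$ is $\ip\phi f$. The \emph{moment map} sends $f$ to the functional $\ip{\cdot}{f}\in\Pi_n^*$. In this notation the Andreief identity is
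\[
 \int_{I^n}\det[\phi_1,\dots,\phi_n]\det[f_1,\dots,f_n]\,dx=n!\,\det[\ip{\phi_j}{f_k}].
\]
We need two elementary lemmas.

\begin{lemma}\label{basic}
\emph{(a)} A measurable function $G$ on $I^n$ is a determinant if and only if
\begin{equation}\label{cramer}
 G(z)^{n-1}G(x)=\det\big[G(z_1,\dots,z_{k-1},x_j,z_{k+1},\dots,z_n)\big]_{j,k=1}^n
\end{equation}
for almost all $(x,z)$. Hence the integrable functions $\Delta_nG$, with $G$ a determinant, form a closed subset of $L^1(I^n)$.

\emph{(b)} If $G=\det[f_1,\dots,f_n]\neq0$ and $\Delta_nG$ is integrable, then $V=\spn\{f_k\}$ is determined by $G$ and lies in $F_n$. If $\int\Delta_nG\ne0$, then the moment map is a bijection from $V$ to $\Pi_n^*$.

\emph{(c)} In a polynomial ensemble, the largest number of points that falls in a Borel set $J$ with positive probability is $\dim V|_J$. The smallest number is the dimension of the space of functions in $V$ that vanish outside $J$.
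\end{lemma}

\begin{proof}
(a) For a determinant, \eqref{cramer} is Cramer's rule. For the converse, fix a typical $z$ with $G(z)\ne0$. The identity is preserved under almost everywhere limits.

(b) For almost every $z$ with $G(z)\neq0$, the $n$ functions of one variable on the right of \eqref{cramer} are a basis of $V$. By Fubini's theorem, $f(x)(1+|x|)^{-1}\prod_j(x-z_j)$ is then integrable for all $f\in V$. Two choices of $z$ with no entry in common give $f\in F_n$. The last claim follows from the Andreief identity.

(c) Let $k=\dim V|_J$, and take a basis whose last $n-k$ members vanish on $J$. The determinant is zero if more than $k$ points are in $J$. If exactly $k$ points are in $J$, it is a product of two non-zero determinants. The second statement is the first one applied to $I\setminus J$.
\end{proof}

For $\psi\in C_c^\infty(I)$ let $K\psi$ be the polynomial in $\Pi_n$ for which $\psi-K\psi$ is orthogonal to $V$. Thus $K$ is the integral operator given by the correlation kernel. Let $\II_x\psi\in\Pi_n$ be the Lagrange interpolant of $\psi$ at $x_1,\dots,x_n$.

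\begin{lemma}\label{interp}
For fixed $\psi\in C_c^\infty(I)$, the polynomials $\II_x\psi$ form a bounded set. Their average over a polynomial ensemble is $K\psi$.
\end{lemma}

\begin{proof}
Let $\supp\psi\subset(-M,M)$, let $x'$ consist of the nodes in $[-M,M]$, and put $\omega(z)=\prod_{|x_j|>M}(1-z/x_j)$. Then $\II_x\psi=\omega\,\II_{x'}(\psi/\omega)$. Each derivative of $\psi/\omega$ is bounded uniformly in $x$, so Newton's interpolation formula gives the first claim. For the second, write the coefficients of $\II_x\psi$ by Cramer's rule. The denominator $\Delta_n(x)$ cancels against \eqref{ensemble}, and the Andreief identity produces Cramer's rule for the coefficients of $K\psi$.
\end{proof}

\section{Known transformations}

\subsection{Sums and products}
Polynomial ensembles of squared singular values are preserved under multiplication by a Ginibre matrix \cite{KS} or a truncated unitary matrix \cite{KKS}. Such results were extended to sums and products with P\'olya ensembles in \cite{FKK,KK,KR}. We will use the following case, which is \cite[Theorem 2.1 and (3.2)]{CKW} after scaling. Let $\varphi_s$ be the $N(0,s)$ density.

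\begin{theorem}\label{GUE}
Let $H$ be a GUE matrix with $\mathbb E|H_{jk}|^2=s$, independent of the Hermitian matrix $X$. If the eigenvalues of $X$ are a polynomial ensemble with weight space $V$, then those of $X+H$ are a polynomial ensemble with weight space $\varphi_s*V$. If $X$ is fixed with simple eigenvalues $\xi_k$, then the same holds with the weights $\varphi_s(\cdot-\xi_k)$.
\end{theorem}

\subsection{Rank one operations}
Kuijlaars \cite{Kui} showed that five operations with interlacing eigenvalues preserve polynomial ensembles. Two are the restriction to a Haar distributed hyperplane and the addition of $vv^*$ with a Gaussian vector $v$. Two more are their versions for singular positive semidefinite matrices. The fifth is the Gaussian extension, which rests on the following fact, see \cite[Theorem 6.1]{Kui} and \cite[Section 6]{FR1}.

\begin{theorem}\label{border}
Let $X$ be a Hermitian $n\times n$ matrix with simple eigenvalues. Border it with a column of complex Gaussians with $\mathbb E|v_j|^2=s$, the adjoint row, and an $N(0,s)$ corner entry, all entries of the new column being independent. The ordered eigenvalues of the bordered matrix have a density proportional to $\Delta_{n+1}(y)\prod_je^{-y_j^2/2s}$ on the set where they interlace with those of $X$.
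\end{theorem}

\subsection{The converse question}
All these results start from a matrix operation and verify that it works. We ask for the converse, with no matrix model given in advance. Is the list in \cite{Kui} complete? And can every operation of higher rank be built from rank one steps? We have not found these questions in the literature.

\begin{definition}
A \emph{transition density} on $I$ from $n$ to $m$ points assigns a symmetric probability density $p(x,\cdot)$ on $I^m$ to each $x\in I^n$ with distinct entries. We require that $x\mapsto p(x,\cdot)\in L^1(I^m)$ is symmetric and continuous.

It is a \emph{transformation} if $\int p(x,y)\mathcal P(x)\,dx$ is a polynomial ensemble whenever $\mathcal P$ is one.

It has \emph{rank at most $r$} if, for every $x$ and $p(x,\cdot)$-almost every $y$, the numbers of $x_k$ and of $y_j$ in any interval differ by at most $r$.
\end{definition}

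Deleting or adding a row and column of a Hermitian matrix changes the number of eigenvalues in an interval by at most one, and so does adding a matrix of rank one. Hence $r$ such steps obey the rank condition, however they are chosen.

\subsection{Overview}
In Section \ref{sec:general} we show that every transformation, apart from two degenerate kinds, is given by a single bordered determinant (Theorem \ref{general}). This is a linear preserver theorem in the tradition of \cite{Chow,Wes}, see also \cite{KPRS}. Our map between exterior powers may change the degree and have a kernel, and the proof uses conservation of probability in place of injectivity.

In Section \ref{sec:finite} we prove that a transformation of rank at most $r$ on $n\ge3r+2$ points inverts a differential operator with polynomial coefficients, outside a finite set (Theorem \ref{finite}).

Section \ref{sec:one} answers the first question for $n\geq5$. Up to M\"obius maps, and once the integer parameters in \cite{Kui} are allowed to be real, three families have to be added to the five known ones (Theorem \ref{rankone}). The densities that occur are classical in type. What is new is that there are no others.

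Section \ref{sec:new} answers the second question in the negative. Each rank $r\ge2$ has transformations that are not compositions of transformations of lower rank acting on at least $3r-1$ points (Theorem \ref{prime}). For $r=2$ we realize such transformations by a border that is independent of the matrix (Theorem \ref{model}).

\section{General transformations}\label{sec:general}

Let $E$ be the space of finite real combinations of point masses $\delta_t$, $t\in I$. For a finite set $x\subset I$ let $E_x$ be the subspace supported on $x$. Given a transition density $p$, we define an alternating multilinear map $\Phi$ on $E^n$ by
\[
 \Phi(\delta_{x_1},\dots,\delta_{x_n})(y)=m!\,\frac{\Delta_n(x)}{\Delta_m(y)}\,p(x,y).
\]
Since $p(x,\cdot)$ has integral one,
\begin{equation}\label{mass}
 \frac1{m!}\int_{I^m}\Delta_m\,\Phi(f_1,\dots,f_n)\,dy=\det[\ip{x^{j-1}}{f_k}].
\end{equation}

\begin{lemma}\label{points}
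A transition density is a transformation if and only if $\Phi(f_1,\dots,f_n)$ is a determinant for all $f_1,\dots,f_n\in E$.
\end{lemma}

\begin{proof}
Let $p$ be a transformation and $f_k=\sum_ia_{ik}\delta_{t_i}$, where $t_1<\dots<t_N$ and $N\ge n$. Suppose first that all maximal minors of $(a_{ik})$ are positive. Replacing $\delta_{t_i}$ by the uniform density on $[t_i,t_i+\varepsilon]$ gives a polynomial ensemble. As $\varepsilon\to0$, its image tends in $L^1$ to a positive multiple of $\Delta_m\Phi(f_1,\dots,f_n)$. So $\Phi(f_1,\dots,f_n)$ satisfies \eqref{cramer}. This identity is polynomial in $(a_{ik})$ and holds on a non-empty open set. It therefore always holds.

For the converse, take a polynomial ensemble with weights $f_k$. Cut a compact subinterval of $I$ into intervals $I_i\ni t_i$, and put $\hat f_k=\sum_i(\int_{I_i}f_k)\delta_{t_i}$. Let the mesh tend to zero, and then let the subinterval increase to $I$. By dominated convergence, $\Delta_m\Phi(\hat f_1,\dots,\hat f_n)$ tends in $L^1$ to a non-zero multiple of the image of the ensemble. Now apply Lemma \ref{basic}(a).
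\end{proof}

In particular, for a transformation each $p(x,\cdot)$ is a polynomial ensemble. We denote its weight space by $V(x)$. The transformation is \emph{degenerate} if the spaces $V(x)$ have a common subspace of dimension $m-1$, or if they all lie in one finite dimensional space. Some such exception is needed, since for $m=1$ every transition density is a transformation.

\begin{theorem}\label{general}
For a transition density $p$, each of the following statements implies the next.
\begin{enumerate}
\item[(i)] $p$ is a non-degenerate transformation.
\item[(ii)] There are a non-zero linear map $S:\Pi_n\to\Pi_m$ and a linear subspace $\Gamma\subset E\times F_m$ with
\begin{equation}\label{dual}
 \ip{Sq}{g}=\ip qf\qquad\text{for } q\in\Pi_n,\ (f,g)\in\Gamma,
\end{equation}
such that each $p(x,\cdot)$ is a polynomial ensemble with weight space
\[ \Gamma(x)=\{g\mid (f,g)\in\Gamma\text{ for some }f\in E_x\}. \]
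\item[(iii)] There are $s\ge1$, polynomials $q_1,\dots,q_{n-s}\in\Pi_n$, functions $w_1,\dots,w_{m-s}$ and $T(\cdot,t)$, $t\in I$, and a constant $c$, such that
\begin{equation}\label{bordered}
 p(x,y)=c\,\frac{\Delta_m(y)}{\Delta_n(x)}
 \det\begin{pmatrix}[T(y_j,x_k)]_{j,k}&[w_i(y_j)]_{j,i}\\[2pt] [q_i(x_k)]_{i,k}&0\end{pmatrix}.
\end{equation}
\item[(iv)] $p$ is a transformation.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) $\Rightarrow$ (ii). Let $E'$ and $F'$ be the kernels of the moment maps $E\to\Pi_n^*$ and $F_m\to\Pi_m^*$. The linear right inverses $A:\Pi_n^*\to E$ of the first map form an affine space $\mathcal A$. Its directions are $E'\otimes\Pi_n$, where $(u\otimes q)\ell=\ell(q)u$. Each $E_x$ with $n$ points is the range of one $A_x\in\mathcal A$.

Let $(\ell_k)$ denote the basis dual to the monomials. By Lemmas \ref{basic}(b) and \ref{points} and by \eqref{mass}, there is a unique right inverse $B=B(A):\Pi_m^*\to F_m$ of the moment map with
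\begin{equation}\label{AB}
 \Phi(A\ell_1,\dots,A\ell_n)=\det[B\ell_1,\dots,B\ell_m].
\end{equation}
The range of $B(A_x)$ is $V(x)$. We recover $B\ell_k$ from \eqref{AB} by integrating $m-1$ of the variables against monomials, so $B$ is a linear function of the left-hand side.

For the moment we only allow $A$ with range in $E_\Omega$, where $\Omega\subset I$ is finite. Then $B$ is a polynomial map between finite dimensional spaces. On a line $A+\lambda\,u\otimes q$ the left-hand side of \eqref{AB} is affine in $\lambda$, and therefore
\[
 B(A+\lambda\,u\otimes q)=B(A)+\lambda\, C(A,u,q),\qquad C(A,u,q)=\partial_{u\otimes q}B(A)\in F'\otimes\Pi_m.
\]
The ranges of $B(A)$ and $C$ meet only in $0$. So the degree in $\lambda$ of the right-hand side of \eqref{AB} is the rank of $C$, and this rank is at most one.

A matrix of rank at most one over a unique factorization domain is a column times a row. Thus $C=\mathbf a\otimes\mathbf b$, with polynomials $\mathbf a$, $\mathbf b$ in $(A,u,q)$ that take values in $F'$ and $\Pi_m$. If $C=0$, then $B$ is constant. Suppose $C\neq0$. Replacing $A$ by $A+\lambda\,u\otimes q$ leaves $C$ unchanged. Degrees in $\lambda$ add, so
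\begin{equation}\label{flat}
 \partial_{u\otimes q}\,\mathbf a(A,u,q)=0,\qquad \partial_{u\otimes q}\,\mathbf b(A,u,q)=0,
\end{equation}
where the derivatives act on $A$. Since $C$ is bilinear in $(u,q)$, there are four cases.
\begin{enumerate}
\item[(1)] $\mathbf a$ depends only on $A$. By \eqref{flat} it is constant, and the spaces $V(x)$, $x\subset\Omega$, lie in a space of dimension $m+1$.
\item[(2)] $\mathbf b$ depends only on $A$. It is constant, and these spaces have a common subspace of dimension $m-1$.
\item[(3)] $\mathbf a=T_Au$ and $\mathbf b=S_Aq$, with linear maps $T_A$, $S_A$. Compare the two mixed derivatives of $B$ in the directions $u\otimes q$ and $u'\otimes q$. By the second identity in \eqref{flat}, we find that $(\partial_{u'\otimes q}T_A)u$ is symmetric in $u,u'$. By the first it vanishes for $u=u'$. So it is zero, and $T_A=T$ is constant. In the same way $S_A=S$ is constant.
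\item[(4)] $\mathbf a=T_Aq$ and $\mathbf b=S_Au$. The same argument shows that both maps are constant. The spaces $V(x)$, $x\subset\Omega$, lie in a space of dimension $m+n$.
\end{enumerate}
By non-degeneracy, case (3) occurs, with $C\ne0$, for every $\Omega$ that contains a certain finite set. That set determines $S$ up to a factor, which we fix. The maps $T$ then combine to one map $E'\to F'$, and for a fixed $A_0$ we have
\[
 B(A)=B(A_0)+T(A-A_0)S^*,\qquad A\in\mathcal A .
\]
Let $\Gamma=\{(A_0S^*\ell+u,\ B(A_0)\ell+Tu)\mid \ell\in\Pi_m^*,\ u\in E'\}$. Both sides of \eqref{dual} equal $\ell(Sq)$. The first component lies in $E_x$ if and only if $u=(A_x-A_0)S^*\ell$, and then the second one is $B(A_x)\ell$. Hence $\Gamma(x)=V(x)$.

(ii) $\Rightarrow$ (iii). Let $s$ be the rank of $S$, and let $q_1,\dots,q_n$ be a basis of $\Pi_n$ whose first $n-s$ members span $\ker S$. Put
\[ E_0=\{f\in E\mid f\perp\ker S\},\qquad W=\{g\mid(0,g)\in\Gamma\}. \]
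For $g\in\Gamma(x)$, the partner $f\in E_x$ is determined by \eqref{dual}, and in terms of moments the map $g\mapsto f$ is $S^*$. So its kernel $W$ has dimension $m-s$, and its range is $E_x\cap E_0$. As $E_0$ is defined by $n-s$ linear conditions,
\begin{equation}\label{circuits}
 \begin{gathered}
 \text{each $f\in E_0$ is a sum of elements of $E_0$ that are}\\
 \text{supported on at most $n-s+1$ points of $\supp f$.}
 \end{gathered}
\end{equation}
Thus every $f\in E_0$ occurs in $\Gamma$, and there is a linear map $T:E\to F_m$ with
\begin{equation}\label{graph}
 \Gamma=\{(f,Tf+w)\mid f\in E_0,\ w\in W\}.
\end{equation}

Put $T(\cdot,t)=T\delta_t$, and let $(w_i)$ be a basis of $W$. Let $(f_k)$ be the basis of $E_x$ dual to $(q_k)$. By column operations, the determinant in \eqref{bordered} equals a non-zero constant times
\[ \Delta_n(x)\,\det[Tf_{n-s+1},\dots,Tf_n,w_1,\dots,w_{m-s}](y). \]
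The functions listed are a basis of $\Gamma(x)$. Integrate their determinant against $\Delta_m$, using a basis of $\Pi_m$ that begins with $Sq_{n-s+1},\dots,Sq_n$. By \eqref{dual}, the matrix in the Andreief identity is block triangular. One diagonal block is the identity, and the other involves only the $w_i$. So the integral does not depend on $x$, which proves \eqref{bordered}.

(iii) $\Rightarrow$ (iv). Up to a constant, $\Phi(f_1,\dots,f_n)$ is the determinant in \eqref{bordered} with column $k$ integrated against $f_k$. Column operations and expansion along the last $n-s$ rows reduce it to a determinant in $y$, possibly zero. Lemma \ref{points} applies.
\end{proof}

\section{Transformations of finite rank}\label{sec:finite}

We write $D=d/dy$, and $L^*$ for the formal adjoint of a differential operator $L$. Derivatives are taken in the sense of distributions.

\begin{theorem}\label{finite}
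Let $p$ be a transformation on $I$ from $n$ to $m$ points of rank at most $r$, where $r\ge1$ and $n\ge3r+2$. Then there are a differential operator $L$ with polynomial coefficients, of order between $1$ and $r$, and a finite set $Z\subset I$, with the following properties.
\begin{enumerate}
\item[(a)] Statement \emph{(ii)} of Theorem \ref{general} holds with $S=L^*|_{\Pi_n}$, and $Lg=f$ on $I\setminus Z$ for all $(f,g)\in\Gamma$.
\item[(b)] Suppose that $p$ maps a polynomial ensemble with weight space $V$ to one with weight space $V'$. Then for every $g\in V'$ there is $f\in V$ with $Lg=f$ on $I\setminus Z$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $r+2$ points of $x$ lie in an interval $J$, then by Lemma \ref{basic}(c) the space $V(x)$ has a two dimensional subspace of functions that vanish outside $J$. If $p$ were degenerate, one finite dimensional space would thus contain a non-zero function supported in each interval, which is impossible. So Theorem \ref{general} gives $S$ and $\Gamma$, and we have \eqref{graph}.

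Let $K_x$ be the operator $K$ of the ensemble $p(x,\cdot)$, and let $\psi\in C_c^\infty(I)$. An interval with $r+1$ points of $x$ contains a point of $y$, and $\II_y\psi=\psi$ at that point. Hence by Lemma \ref{interp}, $K_x\psi$ is bounded uniformly in $x$, and for $a\in I$
\begin{equation}\label{pin}
 (K_x\psi)(a)\to\psi(a)\quad\text{when $r+1$ points of $x$ tend to $a$.}
\end{equation}
Choose $R\in\Pi_m$ with $\psi-R\perp W$, and put $h(t)=\ip{\psi-R}{T\delta_t}$. For $g=Tf+w\in V(x)$ with $f\in E_x\cap E_0$, we have $\ip{S\II_xh}g=\ip hf=\ip{\psi-R}g$. Therefore
\begin{equation}\label{affine}
 K_x\psi=R+S\II_xh .
\end{equation}
In particular, let $x'$ be a set of $n-1$ points, and $\omega$ the monic polynomial with these zeros. Then, with the usual notation for divided differences,
\begin{equation}\label{onepoint}
 K_{x',t}\psi-K_{x',t_0}\psi=\big(h[x',t]-h[x',t_0]\big)\,S\omega .
\end{equation}

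\emph{Step 1: $S$ is a differential operator.} As in Peetre's theorem \cite{Pee}, this comes from locality. We claim that $(Sq)(a)=0$ if $q\in\Pi_n$ is divisible by $(z-a)^{r+1}$ and $a\in I$. Such $q$ are spanned by the polynomials
\[ \omega_0(z)=(z-a)^{r+1}\prod_{i=r+2}^{n-1}(z-x_i) \]
with distinct $x_i\in I\setminus\{a\}$. Suppose $(S\omega_0)(a)\ne0$, and take $\psi\ne0$. Let $x_1,\dots,x_{r+1}\to a$, so that $\omega\to\omega_0$, and let $t,t_0$ be different from the zeros of $\omega_0$. By \eqref{pin} and \eqref{onepoint},
\[
 h(t)-(\II_{x',t_0}h)(t)=\big(h[x',t]-h[x',t_0]\big)\,\omega(t)\to0 .
\]
So away from the zeros of $\omega_0$, the function $h$ is a pointwise limit of elements of $\Pi_n$, and hence equals one. By \eqref{affine}, $K_x\psi$ is the same polynomial for all $x$ that avoid these zeros. By \eqref{pin} this polynomial equals $\psi$ on $I$, a contradiction.

The claim and Taylor's formula give $Sq=\sum_{k=0}^rc_kq^{(k)}$, where $c_k(a)$ is the value at $a$ of $S\big((z-a)^k/k!\big)$. This is a polynomial in $a$. Define $L$ by $L^*=\sum c_kD^k$, and let $\rho$ be its order. If $\rho=0$, then by \eqref{affine} the value $(K_x\psi)(x_1)$ depends only on $x_1$, and by \eqref{pin} it is $\psi(x_1)$. This is impossible, because $\psi\mapsto(K_x\psi)(x_1)$ is integration against a function. So $1\le\rho\le r$, and $\dim\ker S\le\rho$. Let $Z_0$ be the set of zeros of $c_\rho$ in $I$.

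\emph{Step 2: splines.} Let $a\in I\setminus Z_0$. Then $S\big((z-a)^{n-1}\big)\ne0$, so $S\omega$ is bounded away from $0$ when all zeros of $\omega$ are near $a$. By \eqref{onepoint}, changing one point at a time, the divided differences of $h$ of order $n-1$ are bounded near $a$. Those of lower order are then bounded and Lipschitz in the nodes, and $h$ is of class $C^{n-2}$ near $a$. As all points of $x$ tend to $a$, the derivatives of $\II_xh$ at $a$ up to order $n-2\ge\rho$ tend to those of $h$. Now \eqref{pin} and \eqref{affine} give
\[ \psi=R+L^*h\qquad\text{on } I\setminus Z_0. \]

Call a function $b$ a \emph{spline} if it has compact support in $I\setminus Z_0$ and $Lb\in E$. Its \emph{knots} are the points of $\supp Lb$. If the knots are among the points of $x$, then
\[
 \ip{K_x\psi}b=\ip Rb+\ip{\II_xh}{Lb}=\ip Rb+\ip h{Lb}=\ip\psi b .
\]
The left-hand side is $\ip\psi g$, where $g\in V(x)$ has the same moments as $b$. As $\psi$ is arbitrary, $b\in V(x)$, and by \eqref{dual} its partner is $Lb$. Thus
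\begin{equation}\label{spline}
 (Lb,b)\in\Gamma\quad\text{for every spline $b$ with at most $n$ knots.}
\end{equation}

Call an open interval $J$ \emph{short} if its closure is a compact subset of $I\setminus Z_0$, and no non-zero solution of $Lu=0$ or of $L^*u=0$ has $\rho$ zeros in $J$, counted with multiplicity. Every point of $I\setminus Z_0$ lies in a short interval. For $t\in J$ let $k_t$ be the solution of $Lk_t=0$ with $L(k_t\one_{>t})=\delta_t$. It has a zero of order $\rho-1$ at $t$ and no other zero in $J$. So there is a sign $\epsilon$, independent of $t$, with
\begin{equation}\label{signs}
 \epsilon\,k_t(y)>0\ \text{ for }y>t,\qquad (-1)^{\rho-1}\epsilon\,k_t(y)>0\ \text{ for }y<t .
\end{equation}
Any $\rho$ of the functions $k_t$ are linearly independent. Indeed, if $\sum\lambda_ik_{t_i}=0$, then $\sum\lambda_ik_{t_i}\one_{>t_i}$ has compact support. Then $\sum\lambda_i\delta_{t_i}$ annihilates the solutions of $L^*u=0$, and all $\lambda_i$ vanish because $J$ is short. It follows that any $\rho+1$ points of $J$ carry a spline $b$, supported in their convex hull, for which $Lb$ has a prescribed mass at one of them.

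\emph{Step 3: positivity.} In each component of $I\setminus Z_0$ choose $\rho$ points within one short interval. Let $Z_1\subset I$ be a finite set of at least $n$ points that contains these points and $Z_0$. Let $\Gamma_1$ consist of the pairs in $\Gamma$ with $\supp f\subset Z_1$. By subtracting pairs \eqref{spline} along chains of overlapping short intervals, we can move any element of $\Gamma$ into $\Gamma_1$. By \eqref{circuits} and \eqref{graph}, the space $\Gamma_1$ is finite dimensional, and it is spanned by pairs $(f_0,g_0)$ for which $\supp f_0$ has at most $\rho+1$ points.

Hence the distributions $Lg-f$ on $I\setminus Z_1$, with $(f,g)\in\Gamma$, form a finite dimensional space $\mathcal D$. Only finitely many points can be the entire support of an element of $\mathcal D$. We add these to $Z_1$ and call the result $Z$. To prove (a), it remains to show that $Lg_0=0$ near each $a\in I\setminus Z$, for each pair $(f_0,g_0)$ as above.

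Choose a short interval $J\ni a$ whose closure avoids $Z$ and does not contain the support of any non-zero element of $\mathcal D$. This is possible since $\dim\mathcal D<\infty$. Let $x'$ consist of points
\[ t_1<\dots<t_\rho<a<t_{\rho+1}<\dots<t_{2\rho} \]
of $J$, together with $n-1-2\rho\ge\rho+1$ points of $Z_1$ that include $\supp f_0$. Put $J_0=(t_\rho,t_{\rho+1})$. For $t\in J_0$ let $b_t$ be the spline with knots $t,t_{\rho+1},\dots,t_{2\rho}$ that equals $k_t\one_{>t}$ on $J_0$. By \eqref{spline} and the uniqueness of partners,
\[ V(x',t)=\Gamma(x')\oplus\R b_t,\qquad g_0\in\Gamma(x'). \]

Suppose $g\in\Gamma(x')$ vanishes outside $J$. Then $Lg-f\in\mathcal D$ is supported in $\bar J$, so it is zero, and $g$ is a spline with knots among the $t_i$. These splines all lie in $\Gamma(x')$. They have a basis $u_1,\dots,u_\rho$, which restricts on $J_0$ to a basis of the solutions of $Lu=0$. Complete it by $g_1,\dots,g_l$ to a basis of $\Gamma(x')$, where $l=m-1-\rho\ge1$. The $g_i$ are linearly independent on $I\setminus J$.

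For $\eta\in(I\setminus J)^{l-1}$ put $g_\eta(y)=\det[g_1,\dots,g_l](y,\eta)$. Evaluate $p(x',t;\cdot)$ at $\eta$ together with points $y_0<\dots<y_{\rho+1}$ of $J_0$. By Laplace expansion along the rows of $\eta$, the value is $c(t)\Delta_m(y,\eta)H_t(y)$, where
\[ H_t=\det[u_1,\dots,u_\rho,g_\eta,b_t]. \]
The normalizing factor $c(t)$ is continuous and non-zero, and the sign of $\Delta_m(y,\eta)$ depends only on $\eta$. So for almost every $\eta$, the function $H_t(y)$ has the same weak sign for all rational $t\in J_0$ and almost all increasing $y$.

Let $N=\det[u_1,\dots,u_\rho,g_\eta]$. Expanding along the last column gives
\[
 H_t(y)=\begin{cases}k_t(y_{\rho+1})\,N(y_0,\dots,y_\rho)&\text{if } y_\rho<t<y_{\rho+1},\\
 (-1)^\rho k_t(y_0)\,N(y_1,\dots,y_{\rho+1})&\text{if } y_0<t<y_1,\end{cases}
\]
where in the second case we first replace $b_t$ by $b_t-k_t$. By \eqref{signs} the two prefactors have opposite signs. Any $\rho+1$ points of $J_0$ lie to the left of some rational $t\in J_0$ and to the right of another. Hence $N=0$ on $J_0^{\rho+1}$, which means that $Lg_\eta=0$ on $J_0$.

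Since the $g_i$ are independent on $I\setminus J$, the functions $g_\eta$, with $\eta$ in any set of full measure, span the same space as the $g_i$. So $L$ annihilates all of $\Gamma(x')$ on $J_0$. This proves (a).

\emph{Step 4: averaging.} Let $\phi\in C_c^\infty(I\setminus Z)$. For $g\in V(x)$ with partner $f$, part (a) gives $\ip{L^*\phi}g=\ip{\II_x\phi}f=\ip{S\II_x\phi}g$. So $K_xL^*\phi=S\II_x\phi$. We average over $x$ and use Lemma \ref{interp} to obtain
\[ K'L^*\phi=SK\phi, \]
where $K$ and $K'$ belong to $V$ and $V'$. For $g\in V'$, let $f\in V$ be the function with $\ip qf=\ip{Sq}g$ for $q\in\Pi_n$. Then $\ip{L^*\phi}g=\ip{SK\phi}g=\ip\phi f$, and (b) follows.
\end{proof}

\section{Rank one transformations}\label{sec:one}

A M\"obius map multiplies a Vandermonde determinant by a product of functions of one variable. If it has no pole in $I$ and is applied to both $x$ and $y$, it therefore takes transformations to transformations, and it preserves the rank.

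For increasing $x$ and $y$ we use the indicator functions
\begin{align*}
 \chi_-&:\ x_1<y_1<\dots<y_{n-1}<x_n, & \chi_R&:\ x_1<y_1<\dots<x_n<y_n,\\
 \chi_+&:\ y_1<x_1<\dots<x_n<y_{n+1}, & \chi_L&:\ y_1<x_1<\dots<y_n<x_n .
\end{align*}

\begin{theorem}\label{rankone}
Let $n\ge5$. Up to a M\"obius map with no pole in $I$, the transformations of $n$ points of rank at most one are exactly those given, for increasing $x$ and $y$, by
\begin{equation}\label{DA}
 p(x,y)=c\,\frac{\Delta_m(y)}{\Delta_n(x)}\,\frac{\prod_jw(y_j)}{\prod_kv(x_k)}\,\chi(x,y),\qquad w=\frac v\sigma,
\end{equation}
with a normalizing constant $c$ and the data in one row of the table. Here $a,b>0$ and $\kappa\in\R$, and $\alpha=-\infty$, $\beta=\infty$ are allowed.
\[
\begin{array}{c|c|c|c|c|c}
 &m&I&\sigma(y)&v(y)&\chi\\ \hline
 1&n-1&\text{any}&1&1&\chi_-\\
 2&n&(\alpha,\infty)&1&e^{-y}&\chi_R\\
 3&n&(0,\beta)&y&y^a&\chi_L\\
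 4&n&\R&1+y^2&\sigma^{-(n-1)/2}e^{\kappa\arctan y}&\chi_R+e^{\pi\kappa}\chi_L\\
 5&n+1&\R&1&e^{-y^2/2}&\chi_+\\
 6&n+1&(0,\infty)&y&y^ae^{-y}&\chi_+\\
 7&n+1&(0,1)&y(1-y)&y^a(1-y)^b&\chi_+\\
 8&n+1&\R&1+y^2&\sigma^{-a-(n-1)/2}e^{\kappa\arctan y}&\chi_+
\end{array}
\]
\end{theorem}

Rows 1, 2, 3, 5 and 6, with integer $a$, are the five operations of \cite{Kui}. Densities of the form \eqref{DA} go back to Dixon \cite{Dix} and Anderson \cite{And}, see also \cite{FR1}. The integrals that normalize rows 7 and 8 are in \cite[Section 2]{Ner}. Row 4 with $\kappa=0$ is the Cayley transform of a case of \cite[Theorem 3]{FR2}.

\begin{proof}
Let $p$ be a transformation of rank at most one. Theorem \ref{finite} gives $S=\sigma D+\tau$, with polynomials $\sigma\ne0$ and $\tau$, and a set $Z$ that contains the zeros of $\sigma$ in $I$. On an interval without zeros of $\sigma$, let $v>0$ solve $v'/v=\tau/\sigma$, and put $w=v/\sigma$. Then $w$ spans the solutions of $Lw=0$, and $w\,Sq=(vq)'$.

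Between consecutive points $s<t$ of $x$ there is exactly one point of $y$. By Lemma \ref{basic}(c), $V(x)|_{(s,t)}$ is one dimensional, and $V(x)$ contains a non-zero function that vanishes outside $(s,t)$. If $(s,t)$ avoids $Z$, this function is a multiple of $w\one_{(s,t)}$. It is integrable, so $v$ has limits at $s$ and $t$, and \eqref{dual} gives
\begin{equation}\label{cell}
 \big(v(t-)\delta_t-v(s+)\delta_s,\ w\one_{(s,t)}\big)\in\Gamma .
\end{equation}
Suppose $\sigma(z)=0$ for some $z\in I$. Since $v/\sigma$ is integrable on both sides of $z$, we have $v(z\pm)=0$. Take $x$ with consecutive points $s<z<t$ close to $z$. By \eqref{cell}, both $w\one_{(s,z)}$ and $w\one_{(z,t)}$ lie in $V(x)$, a contradiction. So $\sigma$ has no zero in $I$. We may multiply $S$ and all partners $f$ by a common constant, and we take $\sigma>0$. By addition, \eqref{cell} now holds for all $s<t$ in $I$.

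Fix $t_0\in I\setminus Z$. Modulo the pairs \eqref{cell}, every $(f,g)\in\Gamma$ has $f\in\R\delta_{t_0}$. Such a $g$ lies in $V(x)$ whenever $t_0\in x$. So it is a multiple of $w$ on each interval that avoids $t_0$, and $Lg=f$ on all of $I$. It follows that there is a subspace $\Lambda\subset\R^2$ with
\begin{equation}\label{steps}
 \Gamma=\{(Lg,g)\mid g/w\text{ is a step function with end values }(c_-,c_+)\in\Lambda\},
\end{equation}
where step functions have finitely many jumps. With $d=m-n$ we have $\dim\Lambda=d+1$. Condition \eqref{dual} becomes
\begin{equation}\label{BC}
 c_+\,(vq)(\beta-)=c_-\,(vq)(\alpha+),\qquad q\in\Pi_n,\ (c_-,c_+)\in\Lambda,
\end{equation}
in which a term with coefficient zero is omitted. Applying $S$ to $y^{n-1}$ and $y^{n-2}$, we see that $S\Pi_n\subset\Pi_m$ requires
\begin{equation}\label{degree}
 \deg\sigma\le d+2,\qquad \deg\big((n-1)\sigma+y\tau\big)\le d+1 .
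\end{equation}
We regard $\sigma$ as having $d+2$ zeros, of which $d+2-\deg\sigma$ are at $\infty$. Under a M\"obius map $y\mapsto\tilde y$ with denominator $e(y)$ we have, up to constant factors,
\[ q(y)=e(y)^{n-1}\tilde q(\tilde y),\qquad \sigma(y)=e(y)^{d+2}\tilde\sigma(\tilde y),\qquad (vq)(y)=(\tilde v\tilde q)(\tilde y). \]
So the zeros of $\sigma$ move with the map, and \eqref{BC} is preserved.

If $d=-1$, send the zero of $\sigma$ to $\infty$. Then $\sigma=1$ and $\tau=0$, which is row 1.

Let $d\ge0$ and $I=\R$. After an affine map, $\sigma=1$ or $\sigma=1+y^2$. If $d=0$ and $\sigma=1$, then $\tau$ is constant. The function $w$ must be integrable at each end with $c_\pm\ne0$, and we get row 2. If $d=0$ and $\sigma=1+y^2$, then $\tau=\kappa-(n-1)y$, and \eqref{BC} says that $c_-=(-1)^{n-1}e^{\pi\kappa}c_+$. This is row 4. If $d=1$, then $\deg\tau\le1$ and $vq$ tends to zero at both ends, which gives rows 5 and 8.

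Let $d\ge0$ and $I\neq\R$. We first make $I$ bounded. Then the two sides of \eqref{BC} must vanish separately. Call an endpoint \emph{active} if its coefficient is non-zero for some element of $\Lambda$. At an active endpoint $v$ tends to zero, so that endpoint is a zero of $\sigma$.

For $d=0$ exactly one endpoint is active. Otherwise we could send the two to $0$ and $\infty$, and \eqref{degree} would give $v=y^a$, which does not vanish at both. If the active endpoint is a double zero, we send it to $+\infty$ and get row 2. If it is simple, we send it to $0$ and the other zero to $\infty$, and get row 3.

For $d=1$ both endpoints are active. We send the third zero to $\infty$, so that $\deg\tau\le1$. We get row 6 if that zero is an endpoint, and row 7 if it is not.

Conversely, take any row, put $S=\sigma D+\sigma v'/v$, and define $\Gamma$ by \eqref{steps} with the space $\Lambda$ just found. By inspection $S\Pi_n\subset\Pi_m$, $\Gamma\subset E\times F_m$, and \eqref{BC} holds. The space $\Gamma(x)$ is spanned by the functions $w\one_{(x_k,x_{k+1})}$ and $w\,(c_-\one_{<x_1}+c_+\one_{>x_n})$. Its determinant is a constant times $\chi\prod_jw(y_j)$; in row 4 the sign of a cyclic permutation cancels $(-1)^{n-1}$. So $\Gamma(x)$ is the weight space of a polynomial ensemble, which depends continuously on $x$. By Theorem \ref{general} this is a transformation.

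Finally, the determinant in \eqref{bordered} depends only on $T|_{E_0}$. By \eqref{steps} we may take $T(y,t)=w(y)(\one_{y<t}+\gamma)/v(t)$ with a suitable constant $\gamma$. The functions $w_i$ and $q_i$, if present, are $w$ and $1/v$. The determinant is thus $\prod w(y_j)/\prod v(x_k)$ times a function of the relative order of the points. This gives the dependence on $x$ in \eqref{DA}.
\end{proof}

On $I=\R$ only affine maps are available. So for $n\ge5$, the law of the restriction to a Haar distributed hyperplane \cite{Bar} is the only transformation on $\R$ that produces $n-1$ interlacing points.

\section{Extensions by several rows}\label{sec:new}

The Gaussian extension with variance $1/a$ inverts the operator $D+ay$. We now deform a product of such operators. Let $r\ge2$, $a_1,\dots,a_r>0$ and $b_1,\dots,b_{r-1}\ge0$. Define $L=L_r$ by
\begin{equation}\label{recurrence}
 L_0=1,\qquad L_1=D+a_1y,\qquad L_{k+1}=(D+a_{k+1}y)L_k-b_kL_{k-1}.
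\end{equation}

\begin{theorem}\label{prime}
\emph{(a)} For every $n\ge1$ there is a transformation on $\R$ from $n$ to $n+r$ points that sends each weight space $V$ to $\{g\mid Lg\in V\}$. The ordered points satisfy $y_j<x_j<y_{j+r}$, so its rank is at most $r$.

\emph{(b)} Suppose the $a_k$ are distinct, and put $\theta_k=b_k/(a_k-a_{k+1})$. Assume that no sum $\sum\pm\theta_k$ over a non-empty set of indices is an integer. Then this transformation is not a composition of transformations of rank at most $r-1$ that each act on at least $3r-1$ points.
\end{theorem}

\begin{proof}
(a) With $u_k=L_{k-1}g$, the equation $Lg=0$ becomes the tridiagonal system
\begin{equation}\label{system}
 u_k'=b_{k-1}u_{k-1}-a_ky\,u_k+u_{k+1},\qquad k=1,\dots,r,
\end{equation}
where $u_0=u_{r+1}=0$. Differentiating $\sum u_k^2$ shows that all solutions and their derivatives are $O(e^{-cy^2})$ for some $c>0$. Hence $\Gamma=\{(f,g)\mid f\in E,\ Lg=f\}$ satisfies \eqref{dual} with $S=L^*$, which maps $\Pi_n$ into $\Pi_{n+r}$. A basis of $\Gamma(x)$ is given by a basis of $\ker L$ and the functions $k_{x_j}\one_{>x_j}$, with $k_t$ as in Section \ref{sec:finite}. It depends continuously on $x$ in the weighted $L^1$ norm of $F_{n+r}$.

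To find the sign of its determinant we use classical arguments from total positivity \cite{Kar,Pol,Sch}. Fix $y_*$, and take the fundamental matrix of \eqref{system} that is the identity at $y_*$. The $k\times k$ minors of its first $k$ columns satisfy a linear system. The off-diagonal coefficients of this system are non-negative, because \eqref{system} is tridiagonal and has that property. So for $y\ge y_*$ these minors are non-negative, and the leading one is positive. The leading minor is the Wronskian of the first $k$ solutions of $Lg=0$. On $(y_*,\infty)$ we therefore have the P\'olya factorization
\[ L=\omega_0^{-1}D\,\omega_1^{-1}D\cdots D\,\omega_r^{-1} \]
with positive smooth functions $\omega_k$.

For $x\subset(y_*,\infty)$, the space $\Gamma(x)$ is thus obtained on $(y_*,\infty)$ from $E_x$ in $r$ steps. In step $k$ we take all primitives and multiply by $\omega_k$. For increasing $y$ we have
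\[
 \det\Big[1,\int f_1,\dots,\int f_N\Big](y)=\int_{y_1<z_1<y_2<\dots<z_N<y_{N+1}}\det[f_1,\dots,f_N](z)\,dz .
\]
By induction, the determinant of $\Gamma(x)$ has one weak sign for increasing $y$ in $(y_*,\infty)$, and it vanishes unless $y_j\le x_j\le y_{j+r}$ for all $j$. Since $y_*$ is arbitrary, $\Gamma(x)$ is the weight space of a polynomial ensemble.

By Theorem \ref{general} we have a transformation. Step 4 in the proof of Theorem \ref{finite} applies, with empty $Z$ and for any $n$, and gives $V'\subset\{g\mid Lg\in V\}$. Both spaces have dimension $n+r$.

(b) Suppose there is such a composition. Theorem \ref{finite} applies to each factor. Let $M$ be the product of the resulting operators, the one for the first factor being on the left. Then $Lg\in V$ implies that $Mg$ agrees with an element of $V$ outside a finite set. Since $L$ is monic, we can write $M=M_1L+M_0$, with polynomial coefficients and with $M_0$ of order less than $r$.

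Let $V$ be spanned by non-negative test functions $\phi_1,\dots,\phi_n$ supported in disjoint intervals, where $\phi_1$ fails to be analytic at infinitely many points. For $g\in\ker L$, the function $M_0g$ is analytic and has compact support, so it vanishes. Hence $M_0=0$. Next $M_1\phi_1\in V$, and by comparing supports $M_1\phi_1=\mu\phi_1$ for a constant $\mu$. The choice of $\phi_1$ forces $M_1=\mu$, and $\mu\neq0$ because $M\neq0$. The factors of $M$ have orders between $1$ and $r-1$. We conclude that $L=PQ$, where $P$ and $Q$ have polynomial coefficients and positive orders.

Give the operator $y^iD^j$ the symbol $y^i\xi^j$. The symbol of $PQ$ is $\sum_k\partial_\xi^kP\,\partial_y^kQ/k!$. Put $\lambda_i=\xi+a_iy$. By \eqref{recurrence}, the homogeneous parts of the symbol of $L$ in degrees $r$, $r-1$ and $r-2$ are
\[
 \prod_i\lambda_i,\qquad 0,\qquad
 \Big(\sum_{j<i}\frac{a_j}{\lambda_i\lambda_j}-\sum_k\frac{b_k}{\lambda_k\lambda_{k+1}}\Big)\prod_i\lambda_i .
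\]
Let $P_0,P_1,P_2$ be the homogeneous parts of $P$ in its top degree and the next two degrees, and similarly for $Q$. After scaling, $P_0=\prod_{i\in\mathcal J}\lambda_i$ and $Q_0=\prod_{j\notin\mathcal J}\lambda_j$, where $\mathcal J$ is a non-empty proper subset of $\{1,\dots,r\}$. These are coprime, so $P_0Q_1+P_1Q_0=0$ gives $P_1=Q_1=0$. In degree $r-2$ we then find
\[
 \frac{P_2}{P_0}+\frac{Q_2}{Q_0}+\sum_{i\in\mathcal J,\,j\notin\mathcal J}\frac{a_j}{\lambda_i\lambda_j}
 =\sum_{j<i}\frac{a_j}{\lambda_i\lambda_j}-\sum_k\frac{b_k}{\lambda_k\lambda_{k+1}} .
\]
Put $y=1$ and add the residues at $\xi=-a_i$, $i\in\mathcal J$. The first term contributes nothing, since it is $O(\xi^{-2})$ and has no other poles. The second has no poles at these points. We obtain
\[
 \sum_{i\in\mathcal J,\,j\notin\mathcal J}\frac{a_j-a_{\min(i,j)}}{a_j-a_i}=\sum_k\pm\theta_k ,
\]
where $k$ runs over the indices for which exactly one of $k$, $k+1$ is in $\mathcal J$. There is at least one such index, and each term on the left is $0$ or $1$. This contradicts the assumption.
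\end{proof}

For $r=2$ the transformation comes from a simple matrix operation.

\begin{theorem}\label{model}
Let $0<s_1<s_2$ and $\theta>0$. Let $X$ be a Hermitian $n\times n$ matrix with simple eigenvalues, and
\begin{equation}\label{Y}
 Y=\begin{pmatrix}X&v_1&v_2\\ v_1^*&c_1&h\\ v_2^*&\bar h&c_2\end{pmatrix},
\end{equation}
with independent $v_1,v_2,c_1,c_2,h$. Assume that $v_i$ has independent complex Gaussian entries with mean square modulus $s_i$, that $c_i$ is $N(0,s_i)$, and that
\begin{equation}\label{hlaw}
 \mathbb E\,e^{-\lambda|h|^2}=(1+s_1\lambda)^{\theta-1}(1+s_2\lambda)^{-\theta},\qquad\lambda\ge0 .
\end{equation}
Then the eigenvalues of $Y$ arise from those of $X$ by the transformation constructed in Theorem \ref{prime} with $r=2$, $a_i=1/s_i$ and $b_1=\theta(a_1-a_2)$.
\end{theorem}

\begin{proof}
By unitary invariance of $v_1$ and $v_2$, the eigenvalue law of $Y$ depends only on the spectrum of $X$ and the law of $|h|$. Put $s=s_2-s_1$, and let $X_0$ be diagonal with distinct non-zero entries $\xi_1,\dots,\xi_n$. Border $X_0\oplus0$ as in Theorem \ref{border}, except that the entry belonging to the eigenvalue $0$ is $\sqrt{s\gamma}$, where $\gamma$ has density $\gamma^{\theta-1}e^{-\gamma}/\Gamma(\theta)$. This device is taken from \cite{FR1}. Call the result $Y_0$.

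For $\theta=1$, Theorem \ref{border} gives the eigenvalue density of $Y_0$. Since $\det Y_0=-s\gamma\det X_0$, a general $\theta$ multiplies it by a constant times $\prod_j|y_j|^{\theta-1}$. So we have a polynomial ensemble. Its weights are the restrictions of $|y|^{\theta-1}e^{-y^2/2s}$ to the $n+2$ intervals cut out by $0,\xi_1,\dots,\xi_n$. The operator $(sD+y)\,y-\theta s$ maps these weights into $E_\xi$.

Add to $Y_0$ an independent GUE matrix with variance $s_1$. By Theorem \ref{GUE} the weights are convolved with $\varphi_{s_1}$. This convolution commutes with $D$, and it turns multiplication by $y$ into $s_1D+y$. The operator above becomes
\[ (s_2D+y)(s_1D+y)-\theta s=s_1s_2L . \]
So the new weight space is $\{g\mid Lg\in V_\xi\}$, where $V_\xi=\spn\{\varphi_{s_1}(\cdot-\xi_k)\}$.

On the other hand, the sum has the form \eqref{Y}, with a border that is independent of $X$. Here $X$ is $X_0$ plus a GUE matrix, and its weight space is $V_\xi$. The entry $h$ is $\sqrt{s\gamma}$ plus a complex Gaussian, so
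\[ \mathbb E\,e^{-\lambda|h|^2}=\frac1{1+s_1\lambda}\Big(1+\frac{s\lambda}{1+s_1\lambda}\Big)^{-\theta}, \]
which is \eqref{hlaw}. Thus the matrix operation and the transformation agree on each ensemble with weight space $V_\xi$.

Take a bounded continuous symmetric function of $y$, and let $e(x)$ be the difference of its two conditional expectations given $x$. Then $e$ is bounded and symmetric, and it is continuous where the $x_k$ are distinct. We have shown that the convolution of $e\Delta_n$ with $\prod_k\varphi_{s_1}(x_k)$ vanishes almost everywhere. The Fourier transform of a Gaussian has no zeros, and so $e=0$.
\end{proof}

For $\theta=1$ the operation \eqref{Y} is two Gaussian extensions in succession. For $\theta=\frac12$, condition \eqref{hlaw} holds if the real and imaginary parts of $h$ are independent and normal with mean zero and variances $s_1/2$ and $s_2/2$. The whole border is then Gaussian and it preserves polynomial ensembles. By Theorem \ref{prime}(b), no sequence of the rank one transformations of Theorem \ref{rankone} has the same effect on eigenvalues.

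\end{document}
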